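\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\mvv}{\overline{w}}
\newcommand{\hull}{\overline{R}}

\title{Revenue Optimal Auctions for Single-Minded Buyers\\ under the Hazard Rate Order: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Abhishek and Hajek on selling to single-minded buyers whose bundles and values are both private. Types are independent across buyers, each buyer has finitely many possible values, and the distribution of his value increases in the hazard rate order as his bundle grows. The theorem says that, with consistent tie-breaking, expected revenue is maximized by serving a feasible set of buyers of largest total ironed virtual valuation and charging threshold prices. No regularity is assumed. The main difficulty is to compare the ironed virtual valuations of two nested bundles. We do this by computing the slope of a single chord of the revenue curve. The remaining steps are also proved from first principles.
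\end{abstract}

\section{Introduction} \label{sec:introduction}
A seller owns several items and faces $N$ buyers. Each buyer is \textit{single minded} \cite{Lehmann02}: he needs one particular bundle, and a set of items that does not contain it is worthless to him. The seller wants to maximize expected revenue, but knows only a probability distribution for each buyer's bundle and value. A buyer can therefore lie in two ways. He can misstate his value, and he can ask for more items than he needs if the larger bundle happens to be cheaper.

If bundles are public, only the first lie is possible, and the theory of Myerson \cite{Myerson81} applies; see \cite{Ledyard07} for single-minded buyers, \cite{Elkind07} for finite sets of values, and \cite{CDW,GH} for derivations by duality. Values are converted into \textit{virtual valuations}. Unless the distributions are \textit{regular}, these must then be made monotone, or \textit{ironed}, by taking a convex hull. Private bundles make the problem much harder. Even with one buyer and three possible bundles, the number of lotteries that an optimal mechanism must offer is unbounded \cite{DGSSW}.

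Abhishek and Hajek \cite{AH} showed that, for finite sets of values, the auction designed for public bundles remains truthful, and hence optimal, when larger bundles have larger values in the \textit{hazard rate order}. A similar condition appears in \cite{Dizdar11} together with regularity, which \cite{AH} does not need. The heart of their theorem is that enlarging a bundle cannot raise the ironed virtual valuation. Before ironing, this is immediate. Ironing, however, averages over intervals, and both the intervals and the weights change with the bundle. The proof in \cite{AH}, the only one we know of, represents the ironed virtual valuation as the solution of a min-max problem, and then shows by a case analysis that a ratio of two optimal profit functions is monotone.

Our contribution is a direct argument for this step. A price $p$, offered to a buyer with value $X$, gives the point $(\Prob[X \geq p],\, p\,\Prob[X \geq p])$ on his revenue curve. The chord between the points of two prices $p<r$ has slope
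\[
r - \frac{r-p}{\Prob[X < r \mid X \geq p]},
\]
and the denominator is exactly what the hazard rate order compares. Ironed virtual valuations are slopes of edges of the concave hull of the curve. To compare an edge for one bundle with an edge for another, we take $p$ from the first edge and $r$ from the second.

We include everything else needed for a complete proof of the two main results of \cite{AH}, which are Propositions 4 and 5 there. For this we use the standard view of an auction as a collection of posted prices on revenue curves, which goes back to Bulow and Roberts \cite{BR89}; see also \cite[Chapter~3]{Hartline}. We claim no novelty for that part. As in \cite{AH}, ties must be broken consistently, for example lexicographically. We state this requirement explicitly and show that it cannot simply be dropped.

Section \ref{sec:model} sets up the model, and Section \ref{sec:opt-auction} proves the theorem. Section \ref{sec:discussion} comments on tie-breaking and on related arguments, and Section \ref{sec:conclusions} sums up.

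\section{Model and Notation} \label{sec:model}
The model is that of \cite{AH}. There are finitely many items. The \textit{type} of buyer $n \in \{1,\ldots,N\}$ is a random pair $Y_n = (B_n,X_n)$. His bundle $B_n$ belongs to a collection $\setB_n$ of sets of items. His value $X_n$ belongs to $\setX_n = \{x_n^1,\ldots,x_n^{K_n}\}$, where $0 \leq x_n^1 < \cdots < x_n^{K_n}$. Every pair in $\setB_n \times \setX_n$ has positive probability, and $Y_1,\ldots,Y_N$ are independent. A buyer of type $(s,v)$ gains $v$ if he receives a superset of $s$, and gains nothing otherwise. His payoff is his expected gain minus his expected payment.

A \textit{bid} of buyer $n$ is a pair $(b_n,v_n) \in \setB_n \times \setX_n$. Bold letters denote vectors indexed by the buyers. A set of buyers is \textit{feasible} if their reported bundles are pairwise disjoint, and $\setA(\mb{b})$ is the collection of feasible sets.

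We drop the subscript $n$ whenever one buyer is fixed. Put $x^{K+1} \triangleq x^K+1$, and call $x^1,\ldots,x^{K+1}$ the \textit{prices}; the last one stands for refusing to sell. For a bundle $b$ and a price $p$, let
\[
G_b(p) \triangleq \Prob[X \geq p \mid B = b].
\]
As $p$ runs through the prices, $G_b(p)$ decreases strictly from $1$ to $0$. Expectation over $X$ given $B=b$ is written $\E_b$.

\section{Revenue Optimal Auction} \label{sec:opt-auction}
We first bound the revenue of every auction, then attain the bound when bundles are public, and finally show that under the hazard rate order no buyer wants to misreport his bundle.

\subsection{Characterization} \label{sec:characterization}
By the revelation principle \cite{Myerson81}, it is enough to consider direct mechanisms. Such an auction assigns to each bid vector $(\mb{b},\mb{v})$ a probability distribution over $\setA(\mb{b})$ and expected payments $M_n(\mb{b},\mb{v})$. The buyers in the set drawn are the \textit{winners}, and they receive their reported bundles. Let $Q_n(\mb{b},\mb{v})$ be the probability that buyer $n$ wins. Let $q_n(b,v)$ and $m_n(b,v)$ be the expectations of $Q_n$ and $M_n$ when he bids $(b,v)$ and the others bid their types. \textit{Incentive compatibility} and \textit{individual rationality} require, for every buyer, type $(s,v)$, and bid $(t,v')$, that
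\begin{align}
q(s,v)\,v - m(s,v) &\geq q(t,v')\,\ind{s \subseteq t}\,v - m(t,v'), \tag{IC}\\
q(s,v)\,v - m(s,v) &\geq 0. \tag{IR}
\end{align}
The \textit{optimal auction problem} (OAP) is to maximize the revenue $\E[\sum_n M_n(\mb{Y})]$ subject to IC and IR. The \textit{modified} problem (MOAP) imposes IC only for $t=s$; this weaker constraint is called \textit{relaxed IC}.

Fix a buyer and a bundle $b$, and plot the point $(G_b(p),\,pG_b(p))$ for each price $p$. Let $\hull_b$ be the smallest concave function on $[0,1]$ lying on or above these points. Its graph is a polygonal line whose vertices, including the two ends, are plotted points. A price is a \textit{corner} for $b$ if its point is a vertex. The ironed, or \textit{monotone, virtual valuation} (MVV) is\footnote{The map $(y,z) \mapsto (1-y,-z)$ sends our points to those plotted in \cite[Section 3.2]{AH}. It preserves slopes and exchanges upper and lower hulls, so the two definitions agree.}
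\begin{equation} \label{eq:mvv}
\mvv(b,x^i) \triangleq \text{the slope of $\hull_b$ on } \big[G_b(x^{i+1}),\,G_b(x^i)\big], \qquad 1 \leq i \leq K.
\end{equation}
By concavity, $\mvv(b,v)$ is nondecreasing in $v$. The corners are $x^1$, $x^{K+1}$, and those $x^i$, $2 \leq i \leq K$, with $\mvv(b,x^{i-1}) < \mvv(b,x^i)$.

\begin{lemma} \label{lemma:price}
For every price $p$,
\[
p\,G_b(p) \leq \E_b\big[\mvv(b,X)\,\ind{X \geq p}\big].
\]
Equality holds if the point of $p$ lies on the graph of $\hull_b$, and in particular if $p$ is a corner.
\end{lemma}
\begin{proof}
The interval in \eqref{eq:mvv} has length $\Prob[X=x^i \mid B=b]$, and $\hull_b(0)=0$. So the right side equals $\hull_b(G_b(p))$.
\end{proof}

Given the bids, the \textit{weight} of a set of buyers is the sum of their MVVs.

\begin{proposition} \label{proposition:bound}
The revenue of any auction satisfying relaxed IC and IR is at most
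\[
R^* \triangleq \E\bigg[\max_{A \in \setA(\mb{B})} \sum_{n \in A} \mvv_n(Y_n)\bigg].
\]
\end{proposition}
\begin{proof}
This is a weighted sum of the inequalities of Lemma \ref{lemma:price}; Appendix \ref{sec:appendixA} has the calculation.
\end{proof}

\subsection{Solution of the MOAP} \label{sec:moap}
Algorithm \ref{alg:mwa} is the deterministic auction of \cite{AH}.

\begin{algorithm}[H]
\caption{Deterministic maximum weight algorithm (MWA)} \label{alg:mwa}
On input $(\mb{b},\mb{v})$:
\begin{enumerate}
\item Choose as winners a set of maximum weight in $\setA(\mb{b})$, using a deterministic tie-breaking rule.
\item Charge each buyer $\sum_{i :\, x^i \leq v} (Q^i - Q^{i-1})\,x^i$, where $v$ is his reported value. Here $Q^0 \triangleq 0$, and $Q^i \in \{0,1\}$ indicates whether he would win with value $x^i$, all other reports being unchanged.
\end{enumerate}
\end{algorithm}

\begin{definition} \label{definition:consistent}
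A \textit{move} by a buyer either changes only his reported value, or only replaces his reported bundle by a subset of it in $\setB$. A tie-breaking rule is \textit{consistent} if a winner still wins after any move of his that leaves his MVV unchanged.
\end{definition}

After a move by a winner, the old winning set is still feasible, while the feasible sets that omit him, and their weights, are as before. Hence any fixed priority order on sets of buyers, such as the lexicographic order suggested in \cite{AH}, is consistent: the old winning set still beats every set that omits him.

\begin{lemma} \label{lemma:move}
Under consistent tie-breaking, a winner still wins after any move of his that does not lower his MVV.
\end{lemma}
\begin{proof}
If his MVV is unchanged, this is the definition. If it rises, the old winning set becomes strictly heavier than every feasible set that omits him.
\end{proof}

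\begin{proposition} \label{proposition:moap}
The deterministic MWA with consistent tie-breaking has revenue $R^*$ and solves the MOAP.
\end{proposition}
\begin{proof}
Fix a buyer and the bids of the others. For each bundle $b$, let $\tau(b)$ be the least value with which he wins, or $x^{K+1}$ if there is none. Since $\mvv(b,\cdot)$ is nondecreasing, Lemma \ref{lemma:move} and the payment rule give
\begin{equation} \label{eq:posted}
Q(b,v) = \ind{v \geq \tau(b)}, \qquad M(b,v) = \tau(b)\,\ind{v \geq \tau(b)}.
\end{equation}
He thus faces the posted price $\tau(b)$, so relaxed IC and IR hold.

The price $\tau(b)$ is a corner. Otherwise the value just below it would have the same MVV, and would win by Lemma \ref{lemma:move}. By the equality case of Lemma \ref{lemma:price},
\[
\E_b[M(b,X)] = \tau(b)\,G_b(\tau(b)) = \E_b[Q(b,X)\,\mvv(b,X)].
\]
Average over $b$ and over the types of the others, which are independent of his, and sum over the buyers. The revenue equals the expected weight of the winning set, which is $R^*$. By Proposition~\ref{proposition:bound}, this is optimal.
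\end{proof}

\subsection{Solution of the OAP} \label{sec:oap}
The following hazard rate order condition is Assumption 1 of \cite{AH}.

\begin{assumption} \label{assumption:hazard}
For every buyer, all bundles $s \subseteq t$ in $\setB$, and all values $p<r$ in $\setX$,
\begin{equation} \label{eq:hazard}
\frac{G_s(r)}{G_s(p)} \leq \frac{G_t(r)}{G_t(p)}.
\end{equation}
\end{assumption}

Inequality \eqref{eq:hazard} also holds for $r=x^{K+1}$, when both sides are zero. We can now prove the two main results.

\begin{proposition}[{\cite[Proposition 4]{AH}}] \label{proposition:order}
Under Assumption \ref{assumption:hazard}, $\mvv(t,v) \leq \mvv(s,v)$ for all $s \subseteq t$ in $\setB$ and all $v \in \setX$.
\end{proposition}
\begin{proof}
Let $p$ be the largest corner for $t$ with $p \leq v$, and let $r$ be the smallest corner for $s$ with $r > v$. For $b \in \{s,t\}$, the chord between the points of $p$ and $r$ has slope
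\begin{equation} \label{eq:chord}
c_b \triangleq \frac{p\,G_b(p) - r\,G_b(r)}{G_b(p) - G_b(r)} = r - \frac{r-p}{1 - G_b(r)/G_b(p)}.
\end{equation}
Hence $c_t \leq c_s$ by \eqref{eq:hazard}.

The edge of $\hull_t$ that defines $\mvv(t,v)$ has an end at the point of $p$. The edge of $\hull_s$ that defines $\mvv(s,v)$ has an end at the point of $r$. By concavity, the line through an edge lies on or above all the points plotted for that bundle, so
\begin{align*}
r\,G_t(r) &\leq p\,G_t(p) - \mvv(t,v)\,\big(G_t(p) - G_t(r)\big),\\
p\,G_s(p) &\leq r\,G_s(r) + \mvv(s,v)\,\big(G_s(p) - G_s(r)\big).
\end{align*}
These say that $\mvv(t,v) \leq c_t$ and $c_s \leq \mvv(s,v)$. Therefore $\mvv(t,v) \leq c_t \leq c_s \leq \mvv(s,v)$.
\end{proof}

\begin{proposition}[{\cite[Proposition 5]{AH}}] \label{proposition:oap}
Under Assumption \ref{assumption:hazard}, the deterministic MWA with consistent tie-breaking solves the OAP. Moreover, truthful bidding is a weakly dominant strategy.
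\end{proposition}
\begin{proof}
Fix a buyer and the bids of the others, and let $\tau$ be as in \eqref{eq:posted}. If $s \subseteq t$, then a value that wins with $t$ also wins with $s$, by Proposition \ref{proposition:order} and Lemma \ref{lemma:move}. Thus $\tau(s) \leq \tau(t)$.

A buyer of type $(s,v)$ gets $\max\{v-\tau(s),0\}$ by bidding truthfully. A losing bid gives him zero, and a bid for a bundle not containing $s$ gives him at most zero. A winning bid for $t \supseteq s$ gives him $v-\tau(t) \leq v-\tau(s)$. So truthful bidding is weakly dominant, and IC holds. The auction is therefore admissible for the OAP, and by Proposition \ref{proposition:moap} it is optimal even in the larger class allowed by the MOAP.
\end{proof}

\section{Discussion} \label{sec:discussion}
We add three remarks, none of which is used in the proofs.

\begin{enumerate}[(a)]
\item
\textbf{Comparison with the original proof}: Appendix C of \cite{AH} derives Proposition \ref{proposition:order} from three lemmas: an upper bound on the MVV, a min-max representation of it, and the monotonicity of a ratio of optimal profits. Identity \eqref{eq:chord} and two supporting lines replace all three, and the top value needs no separate treatment. Appendices A and B of \cite{AH} characterize relaxed IC by local constraints, express revenue through unironed virtual valuations, and pass to the ironed ones by summation by parts. Here unironed virtual valuations never appear. Lemma \ref{lemma:price} gives both the upper bound and its attainment, and incentives are read off from posted prices.

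\item
\textbf{On the tie-breaking rule}: Proposition \ref{proposition:oap} is false for completely arbitrary deterministic rules. Take one buyer with two possible bundles $s \subsetneq t$, and let his value be uniform on $\{1,2\}$, independently of the bundle. Assumption \ref{assumption:hazard} holds, and the MVVs are $0$ and $2$ for either bundle. A rule that serves the bid $(t,1)$ but not the bid $(s,1)$ maximizes weight. It has $\tau(t)=1$ and $\tau(s)=2$, so type $(s,2)$ gains by asking for $t$.

Our requirement loses nothing relative to \cite{AH}. We used consistency only to obtain three properties, and the proofs apply to any deterministic rule that has them: winning is monotone in the value; the point of $\tau(b)$ lies on the graph of $\hull_b$; and a winner who shrinks his bundle still wins. The argument in \cite{AH} relies on the same three. The first is secured by a footnote to the proof of Proposition 3 there. The second is used in Appendix B, where the allocation is taken to be constant on each ironed interval. The third is used in the proof of Proposition~5.

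\item
\textbf{Related ideas}: Slopes of a convex hull can be written as a max-min of chord slopes, a classical formula in isotonic regression \cite{BBBB}. Our choice of $p$ and $r$ comes from that formula. The familiar fact that isotonic regression preserves order does not give Proposition \ref{proposition:order} directly, since it requires the same weights for both sequences. Also, $c_b$ is the production cost at which a monopolist is indifferent between the prices $p$ and $r$. The inequality $c_t \leq c_s$ is thus a single-crossing property of the kind used in monotone comparative statics \cite{MS94}, and reflects the well-known principle that less elastic demand leads to a higher monopoly price.
\end{enumerate}

\section{Conclusions} \label{sec:conclusions}
We reproved the theorem of Abhishek and Hajek for independent single-minded buyers with finitely many values, under the hazard rate order and with consistent tie-breaking. The auction offers each buyer one price for each bundle. Each price is a corner of the corresponding revenue curve, which makes the revenue optimal. The hazard rate order compares the slopes of corresponding chords of these curves, so a larger bundle is never cheaper, and this makes the auction truthful.

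\appendix
\section{Proof of Proposition \ref{proposition:bound}} \label{sec:appendixA}
Fix a buyer and a bundle $b$, and write $q$ and $m$ in terms of their increments:
\[
q(b,v) = \sum_{i=1}^{K} \alpha_i\,\ind{v \geq x^i}, \qquad m(b,v) = \sum_{i=1}^{K} \beta_i\,\ind{v \geq x^i}, \qquad v \in \setX.
\]
For $i \geq 2$, the two relaxed IC constraints between $x^{i-1}$ and $x^i$ read $\alpha_i x^{i-1} \leq \beta_i \leq \alpha_i x^i$. Hence $\alpha_i \geq 0$ and $\beta_i \leq \alpha_i x^i$. Both conclusions also hold for $i=1$, the first because $\alpha_1$ is a probability and the second by IR. By Lemma \ref{lemma:price},
\begin{align*}
\E_b[m(b,X)] = \sum_{i=1}^K \beta_i\,G_b(x^i) &\leq \sum_{i=1}^K \alpha_i\,x^i\,G_b(x^i)\\
&\leq \sum_{i=1}^K \alpha_i\,\E_b\big[\mvv(b,X)\,\ind{X \geq x^i}\big] = \E_b[q(b,X)\,\mvv(b,X)].
\end{align*}
Average over $b$ and sum over the buyers. Since types are independent,
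\[
\E\bigg[\sum_{n=1}^N M_n(\mb{Y})\bigg] \leq \E\bigg[\sum_{n=1}^N Q_n(\mb{Y})\,\mvv_n(Y_n)\bigg].
\]
For each realization of $\mb{Y}$, the sum on the right is an average of weights of feasible sets, so it is at most the largest such weight. The right side is therefore at most $R^*$. \qed

\begin{thebibliography}{99}

\bibitem{Lehmann02}
D.~Lehmann, L.~I. O'Callaghan, and Y.~Shoham, ``Truth revelation in approximately efficient combinatorial auctions,'' {\em J. ACM}, vol.~49, no.~5, pp.~577--602, 2002.

\bibitem{Myerson81}
R.~B. Myerson, ``Optimal auction design,'' {\em Mathematics of Operations Research}, vol.~6, no.~1, pp.~58--73, 1981.

\bibitem{Ledyard07}
J.~O. Ledyard, ``Optimal combinatoric auctions with single-minded bidders,'' in {\em Proc. 8th ACM Conference on Electronic Commerce}, pp.~237--242, 2007.

\bibitem{Elkind07}
E.~Elkind, ``Designing and learning optimal finite support auctions,'' in {\em Proc. 18th ACM-SIAM Symposium on Discrete Algorithms}, pp.~736--745, 2007.

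\bibitem{CDW}
Y.~Cai, N.~R. Devanur, and S.~M. Weinberg, ``A duality-based unified approach to Bayesian mechanism design,'' arXiv:1812.01577, 2018.

\bibitem{GH}
Y.~Giannakopoulos and J.~Hahn, ``Discrete single-parameter optimal auction design,'' arXiv:2406.08125, 2024.

\bibitem{DGSSW}
N.~R. Devanur, K.~Goldner, R.~R. Saxena, A.~Schvartzman, and S.~M. Weinberg, ``Optimal mechanism design for single-minded agents,'' arXiv:2002.06329, 2020.

\bibitem{AH}
V.~Abhishek and B.~Hajek, ``Revenue optimal auction for single-minded buyers,'' in {\em Proc. 49th IEEE Conference on Decision and Control}, 2010. Numbering refers to the full version, arXiv:1005.1059.

\bibitem{Dizdar11}
D.~Dizdar, A.~Gershkov, and B.~Moldovanu, ``Revenue maximization in the dynamic knapsack problem,'' {\em Theoretical Economics}, vol.~6, no.~2, pp.~157--184, 2011.

\bibitem{BR89}
J.~Bulow and J.~Roberts, ``The simple economics of optimal auctions,'' {\em Journal of Political Economy}, vol.~97, no.~5, pp.~1060--1090, 1989.

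\bibitem{Hartline}
J.~D. Hartline, {\em Mechanism Design and Approximation}. Book manuscript, 2016.

\bibitem{BBBB}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk, {\em Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{MS94}
P.~Milgrom and C.~Shannon, ``Monotone comparative statics,'' {\em Econometrica}, vol.~62, no.~1, pp.~157--180, 1994.

\end{thebibliography}

\end{document}
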